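# Certified Neural Network Watermarks against Arbitrary Attacks in Polynomial Time via Annealed Mollifier Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Watermark certificates based on randomized or mollifier smoothing cover a ball of weights. They say nothing about a thief who distils the model or changes its architecture. This paper gives a polynomial-time black-box verifier whose certificate places no restriction on the form or the running time of the attack. The watermark is Gaussian weight noise, and the architecture may be any measurable function of the weights. We assume that the thieves have bounded knowledge of the clean weights beyond their marked copies. With high probability, either a colluder is identified, or the pirated model is essentially no more accurate than one trained from scratch on $N$ examples. For standard networks and one thief with $n$ labelled examples, $N=O(n+1/\eta)$, where $\eta$ is the excess log-loss caused by the watermark. This order is optimal even among schemes with unbounded verifiers. The hidden constant is independent of the parameter dimension, but exponential in the inverse accuracy and noise-tolerance parameters. The verifier runs an annealed Langevin diffusion on a mollified trigger set accuracy, and its analysis needs neither convexity nor mixing.

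## 1. Introduction

A watermark should let the owner of a neural network recognize any useful model derived from it. Ideally, removing the watermark is as hard as training a new model (Adi et al., 2018). Empirical schemes often fall to fine-tuning or distillation (Shafieinejad et al., 2021), which has led to a search for guarantees.

Bansal et al. (2022) certified the trigger set accuracy in an $l_2$ ball of weights. Ren et al. (2023) obtained a radius independent of the parameter dimension $d$ for every $l_p$ norm by mollification. They also proposed a PDE approximation to reduce the cost of verification. Two difficulties remain. First, their radius is at most $1/(2d)$ times the mean norm of the smoothing noise. Second, a distilled model need not lie in any small ball of weights.

Secret noise offers a way past the ball. Christ et al. (2024) add a Gaussian key to the last-layer biases and assume that the attacker's posterior on the clean model is Gaussian. Their black-box guarantee covers attackers who alter only those biases, and they leave wider classes open. Block et al. (2025) put the key in other weights and correlate it with a gradient, without a guarantee against general removal.

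The obstacle in general is computational. The verifier does not know the attack, and the key acts on the suspect's answers through an arbitrary non-convex network. One would like to know how rare the suspect's accuracy is among unrelated networks. That is a high-dimensional partition function.

This paper shows that the partition function need not be computed. Suppose that $c$ buyers collude and that the key has relative size $\sigma$. The verifier runs in polynomial time and accuses any given innocent buyer with probability at most $\alpha$. Except with probability $\beta$, it accuses a colluder whenever

$$
\text{suspect's accuracy}\;>\;\text{from-scratch accuracy with }N\text{ examples}\;+\;\text{noise sensitivity}\;+\;\xi .
$$

For standard networks with a Gaussian prior, and colluders with $n$ labelled examples,

$$N=O\big(cn+c^2\sigma^{-2}\log(2/\alpha)\big).$$

The noise sensitivity is the change in the network's predictions under mollification, and the owner can measure it. Theorem 6 is the precise statement. To our knowledge, it is the first efficient certificate of this kind for arbitrary architectures and attacks.

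The main tool is an inequality for annealed Langevin diffusions (Theorem 2). The diffusion starts near the clean weights. It is pushed towards weights that agree with the suspect while it forgets its starting point. Either the push points back towards the clean weights, and hence correlates with a key, or the diffusion reaches weights that agree with the suspect but carry little information about the owner's model. In the second case, boosting turns the endpoints into a classifier that an honest learner can match.

Proofs are in Appendix A.1, and limitations are discussed in Appendix A.2.

## 2. Background and Problem Statement

### 2.1. Smoothing for Certified Watermarks

Smoothing certificates treat the trigger set accuracy as a bounded function $f$ of the weights.

**Theorem 1** (Ren et al., 2023). *Let $|f|\le1$, and let $g$ be the convolution of $f$ with the probability density proportional to $e^{-\|v\|_p/s}$. Then $|g(w+\delta)-g(w)|\le\|\delta\|_p/s$.*

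This noise has mean norm $ds$, and the resulting radius is at most $s/2$. We also mollify a trigger set accuracy. However, its labels will be the suspect's answers, and the suspect's weights will play no role.

### 2.2. Gaussian Mollifiers

Write $|\cdot|$ for the Euclidean norm and $\gamma=\mathcal N(0,I_d)$. The Ornstein–Uhlenbeck kernel is
$$P_t(x,\cdot)=\mathcal N\big(e^{-t}x,(1-e^{-2t})I_d\big).$$
It preserves $\gamma$, and its generator is $Lg=\operatorname{div}\nabla g-\langle x,\nabla g\rangle$.

**Definition 1** [Time-Averaged Mollifier]. For $\tau\in(0,1]$, let $\mathcal M=\tau^{-1}\int_\tau^{2\tau}P_s\,ds$.

**Lemma 1** [Donsker–Varadhan; see Dupuis & Ellis, 1997]. *For probability measures $\nu,\mu$ and a $\nu$-integrable function $F$,*
$$\int F\,d\nu\le \mathrm{KL}(\nu\|\mu)+\log\int e^F d\mu .$$
*For bounded $F$, equality holds when $d\nu\propto e^Fd\mu$.*

### 2.3. Problem Statement

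**Definition 2** [Task]. Inputs have law $\mathcal D$, and there are $k$ classes. An architecture is a measurable map $(v,x)\mapsto p_v(x)$ into the probability simplex of $\mathbb R^k$, with $v\in\mathbb R^d$. The clean weights $w$ define the task: an example is $x\sim\mathcal D$ with a label drawn from $p_w(x)$. A classifier $h$ maps inputs into the simplex, possibly to its vertices, and has accuracy
$$\mathrm{acc}(h,w)=\mathbb E_x\langle h(x),p_w(x)\rangle .$$
The noise sensitivity of $w$ is
$$\Delta(w)=\mathbb E\,\|p_{\tilde w}(x)-p_w(x)\|_1,\qquad \tilde w\sim P_{2\tau}\mathcal M(w,\cdot).$$

**Definition 3** [Marked Copies]. Let $\sigma\in(0,1]$. Buyer $i$ receives
$$w_i=(w+\sigma Z_i)/\sqrt{1+\sigma^2},$$
where the secret keys $Z_i\sim\gamma$ are independent. The cost of the watermark is $\eta=\mathbb E\,\mathrm{KL}(p_w(x)\|p_{w_i}(x))$.

Some assumption on the thieves' knowledge is necessary, since a thief who knows $w$ can simply use it.

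**Definition 4** [$(c,b)$-Attack]. The weights $w$ and side information $S$ have any joint law with $\mathbb E|w|^2\le2d$, independent of the keys. A fixed nonempty coalition $\mathcal C$ of at most $c$ buyers sees $W=(w_i)_{i\in\mathcal C}$ and $S$. It outputs a classifier $h$ by any randomized measurable rule. We require
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(w\mid W,S)\,\big\|\,\gamma(\cdot\mid W)\big)\le b, \tag{1}$$
where $\gamma(\cdot\mid W)$ is the posterior of $w$ given $W$ under the prior $\gamma$.

**Lemma 2.** *If $w\sim\gamma$ and $S$ consists of $n$ labelled examples, then (1) holds with $b=n\eta$. In general, if the law of $w$ given $S$ has a smooth density $\varphi_S$ with respect to $\gamma$, then (1) holds with $b=\frac{\sigma^2}2\mathbb E|\nabla\log\varphi_S(w)|^2$.*

The case $w\sim\gamma$ is the usual Bayesian model of a network, with the layer scales absorbed into the architecture.

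The verifier knows $w$ and the keys. It can sample from $\mathcal D$, evaluate the architecture, and query $h$. The problem is to accuse a colluder whenever $h$ is better than a model the coalition could have trained honestly from comparable data.

## 3. Annealed Mollifier Smoothing for Certified Watermarks

Fix $\alpha,\beta,\xi\in(0,1)$, and set
$$\Lambda=\frac c{\sigma^2}\Big(c\log\frac1\alpha+\log\frac2\beta+\frac b\beta\Big). \tag{2}$$
The remaining parameters are
$$
\begin{gathered}
\epsilon=\frac{\xi}{10},\qquad R=\lceil\epsilon^{-2}\rceil,\qquad \Gamma=\frac4{\epsilon\tau^2},\qquad
\kappa_{\min}=\frac{1000\Lambda}{\epsilon^2\tau^2},\qquad \kappa_*=R\kappa_{\min}e^{R\Gamma},\\
N=\lceil\kappa_*/\epsilon\rceil,\qquad T=\log\Big(\frac{52d}\beta+\frac{2\kappa_*^2}\tau\Big),\qquad a^2=\frac4{\tau\kappa_{\min}}=\frac{\epsilon^2\tau}{250\Lambda}.
\end{gathered}\tag{3}
$$

Lemma 3 records the regularity of the mollifier. Theorem 2 analyses one annealing run, and Theorem 3 combines $R$ runs. Theorem 4 relates their output to the keys. Lemma 4 supplies the honest learner.

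**Lemma 3.** *Let $f:\mathbb R^d\to[-1,1]$ be measurable and $g=\mathcal Mf$. Then*
$$|g|\le1,\qquad|\nabla g|\le\tau^{-1/2},\qquad\|\nabla^2g\|_{\rm op}\le\tau^{-1},\qquad|Lg|\le2\tau^{-1}.$$
*Both $g$ and $Lg$ have bounded derivatives of every order.*

The dimension-independent bound on $Lg$ is the reason for averaging over time in Definition 1.

The verifier uses $w$ only through an *anchor* $u\sim P_\tau(w,\cdot)$. The direction from the anchor back to the weights is
$$\zeta=\frac{w-e^{-\tau}u}{1-e^{-2\tau}} .$$

**Definition 5** [Annealing Run]. The input is an anchor $u$, a score $f:\mathbb R^d\to[-1,1]$, and a level $\kappa_0$. Put $g=\mathcal Mf$ and $\kappa_t=\kappa_0\exp(\Gamma(1-e^{-t}))$. Using fresh randomness, draw $X_0\sim P_\tau(u,\cdot)$ and solve
$$dX_t=\big(-X_t+\kappa_t\nabla g(X_t)\big)dt+\sqrt2\,dB_t,\qquad 0\le t\le T. \tag{4}$$
The output is an endpoint $v\sim\mathcal M(X_T,\cdot)$ and a vector
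$$G=e^{-2\tau}\int_0^Te^{-t}\nabla g(X_t)\,dt .$$

In later runs the score will depend on a record $\omega$ of the earlier endpoints.

**Theorem 2.** *Let $\kappa_{\min}\le\kappa_0\le\kappa_*e^{-\Gamma}$. For every anchor and score, $\mathbb E|G|^2\le a^2$.*

*Further, fix $w$ with $|w|^2\le16d/\beta$ and draw $u\sim P_\tau(w,\cdot)$. Let $\omega$ be generated from $u$, and perform a run with score $f_\omega$. For a fixed probability measure $\mu$, put*
$$K=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\omega\mid u)\|\mu\big),\qquad K'=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\omega,v\mid u)\|\mu\otimes\gamma\big).$$
*If $K<\infty$, then $K'<\infty$ and*
$$\mathbb E\langle G,\zeta\rangle\;\ge\;\mathbb E\,\mathcal Mf_\omega(X_0)-\mathbb E f_\omega(v)+\frac{K'}{\kappa_T}-\frac K{\kappa_0}-2\epsilon. \tag{5}$$

With no record, Lemma 1 and convexity of KL turn (5) into
$$\mathbb E\langle G,\zeta\rangle\ \ge\ P_{2\tau}\mathcal Mf(w)-\frac1{\kappa_T}\log\int e^{\kappa_Tf}d\gamma-2\epsilon. \tag{6}$$
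Let $U(w)=\mathbb EG$. By integration by parts, the left side of (6) is the Gaussian divergence $\langle w,U\rangle-\operatorname{div}U$. Thus a vector field of length at most $a$ has large divergence wherever the mollified score is unusually high. The partition function in (6) is never evaluated, and the diffusion need not approach equilibrium.

**Definition 6** [Ensemble]. For $\mathbf v=(v_1,\dots,v_R)$, let $q_1(x)$ be uniform and
$$q_{j+1}(x)=\mathrm{Proj}\big(q_j(x)+\epsilon\,p_{v_j}(x)\big),$$
where $\mathrm{Proj}$ is Euclidean projection onto the simplex. Put $\bar q_{\mathbf v}=R^{-1}\sum_{j=1}^Rq_j$ and
$$\Psi(w)=\frac1{\kappa_*}\log\int\exp\big(\kappa_*\,\mathrm{acc}(\bar q_{\mathbf v},w)\big)\,d\gamma^{\otimes R}(\mathbf v).$$

**Definition 7** [Verification Direction]. Draw a trigger set $\mathbf x=(x_1,\dots,x_N)$ from $\mathcal D$ and query $h$ on it. Write $\widehat{\mathrm{acc}}$, $\hat\Delta$ and $\hat\Psi$ for the earlier quantities with $\mathcal D$ replaced by the empirical law of $\mathbf x$.

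Draw one anchor $u$ and perform $R$ runs from it. Run $j$ uses the score
$$f_j(v)=\widehat{\mathrm{acc}}(h,v)-\widehat{\mathrm{acc}}(q_j,v)$$
and returns $(v_j,G_j)$. The first run starts at level $\kappa_{\min}$, and each later run starts at the final level of the previous one. With $\bar G=R^{-1}\sum_jG_j$, define
$$U^*=\mathbb E[\bar G\mid w,h,\mathbf x],\qquad J=\mathbb E[\langle\bar G,\zeta\rangle\mid w,h,\mathbf x].$$

**Theorem 3.** *For all $w,h,\mathbf x$ we have $|U^*|\le a$. If $|w|^2\le16d/\beta$, then*
$$J\ge\widehat{\mathrm{acc}}(h,w)-\hat\Psi(w)-\hat\Delta(w)-3\epsilon .$$

So far nothing has been assumed about the law of $w$ or the origin of $h$. The attack model enters in the next theorem.

**Theorem 4.** *For every $(c,b)$-attack, with probability at least $1-\beta/8$,*
$$\sum_{i\in\mathcal C}\langle U^*,Z_i\rangle\ge\sigma(J-\epsilon).$$

The *honest learner* sees $N$ labelled examples and no copy of the model. It draws $\mathbf v$ from $\gamma^{\otimes R}$ reweighted by $\exp(\kappa_*\times\text{training accuracy of }\bar q_{\mathbf v})$, and outputs $\bar q_{\mathbf v}$. Let $A_N(w)$ be its expected accuracy on the task $w$.

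**Lemma 4.** *For every $w$, $A_N(w)\ge\Psi(w)-\epsilon/8$.*

## 4. Efficient Approximation of Annealed Mollifier Smoothing

We count real arithmetic operations, random draws and forward passes of the architecture. No derivative of the network is used.

**Theorem 5.** *Let $|w|^2\le16d/\beta$ and $\delta\in(0,1)$. From $w$, $\mathbf x$ and the answers $h(x_i)$, and without the keys, one can compute a vector $U$ such that $|U-U^*|\le\delta$ with probability at least $1-\beta/8$. The cost is a polynomial of absolute degree in $d,k,N,1/\beta$ and $1/\delta$.*

Put $z=\sqrt{2\log(1/\alpha)}$. The verifier computes $U$ with
$$\delta=\frac{\epsilon\sigma}{2c\,\big(z+\sqrt{8cd/\beta}\big)},$$
and **accuses buyer $i$ if $\langle U,Z_i\rangle>z|U|$**.

**Theorem 6** [Main Theorem]. *For every architecture and input distribution, the verifier queries the suspect on*
$$N\le\Lambda\exp\big(O(\xi^{-3}\tau^{-2})\big)$$
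*inputs. Its cost is a polynomial of absolute degree in $d,k,N,1/\beta$, plus one inner product per buyer. It has the following guarantees.*

1. *A buyer whose key is independent of $(w,h)$ is accused with probability at most $\alpha$. This covers every buyer outside the coalition.*
2. *For every $(c,b)$-attack, with probability at least $1-\beta$, either a member of the coalition is accused or*
$$\mathrm{acc}(h,w)\le A_N(w)+\Delta(w)+\xi. \tag{7}$$

The dimension affects only the running time. The theorem can also be read as a certified radius in function space. Let $h_w$ be the owner's classifier, and put
$$r=\mathrm{acc}(h_w,w)-A_N(w)-\Delta(w)-\xi .$$
The probability that the pirated model differs from $h_w$ on less than an $r$ fraction of inputs, and yet no colluder is accused, is at most $\beta$. This holds whatever the weights or architecture of the pirated model.

## 5. Evaluation of the Certificate

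The evaluation here is mathematical, and no experiments are reported.

**Standard networks.** Let $w\sim\gamma$ and $p_v(x)=\mathrm{softmax}(\ell_v(x))$, with logits locally Lipschitz in $v$. Suppose that
$$\Theta=\mathbb E\|\nabla_w\ell_w(x)\|_F^2<\infty .$$
For fully connected ReLU networks with fan-in scaling and normalized inputs, $\Theta=O(k\cdot\text{depth})$ at every width (Hanin & Nica, 2020).

**Corollary 1.** *In this setting $\eta\le\Theta\sigma^2/4$. Suppose the coalition has $n$ labelled examples. For suitable $\tau$ and $b$, with probability at least $1-2\beta$, either a colluder is accused or $\mathrm{acc}(h,w)\le A_N(w)+2\xi$, where*
$$N\le C(\Theta,\xi,\beta)\,\big(cn+c^2\sigma^{-2}\log(2/\alpha)\big).$$
*In particular, $N=O(n+1/\eta)$ when $c=1$ and $\Theta,\xi,\alpha,\beta$ are fixed.*

**Optimality.** Distillation shows that the order $n+1/\eta$ cannot be improved.

**Theorem 7.** *Consider any scheme that computes a classifier $p'$ from $w$ and a key, at cost $\eta=\mathbb E\,\mathrm{KL}(p_w(x)\|p'(x))$. Suppose its verifier accuses with probability at most $\alpha$ whenever the suspect is independent of the key given $w$. Take any learner that uses $n+m$ examples.*

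*A thief with $n$ labelled examples can produce $h$ so that the law of $(w,h)$ is within total variation distance $\sqrt{m\eta/2}$ of its law under that learner. The thief is accused with probability at most $\alpha+\sqrt{m\eta/2}$.*

**Other measures of quality.** The method also applies beyond classification, for example to generative models.

**Corollary 2.** *Suppose each suspect $h$ determines a score $f_h:\mathbb R^d\to[-1,1]$, jointly measurable, that the verifier can evaluate. Replace $\bar G$ by the output of one run with this score, and let $\kappa=\kappa_{\min}e^\Gamma$. Then Theorem 6 holds with (7) replaced by*
$$P_{2\tau}\mathcal Mf_h(w)\le\frac1\kappa\log\int e^{\kappa f_h}d\gamma+\xi ,$$
*and with cost counted in evaluations of $f_h$.*

## 6. Related Work

**Watermark Removal Attacks.** Fine-tuning and distillation defeat many trigger set schemes (Shafieinejad et al., 2021). Zhang et al. (2024) prove that generative watermarks can be removed given suitable quality and perturbation oracles. Condition (1) limits such outside knowledge. Głuch et al. (2024) relate the existence of watermarks to adversarial defenses and transferable attacks.

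**Defense against Watermark Removal Attacks.**

(1) *Certificates for restricted modifications.* Bansal et al. (2022), Ren et al. (2023) and Qi et al. (2026) certify balls of weights. Shekhar et al. (2026) bound watermark evidence under bounded changes of the logits. Karim et al. (2026) bound watermark inheritance through teacher–student fidelity, and Shen et al. (2026) use a mutual information threshold against extraction. Our condition on the suspect is only that it beats training from scratch.

(2) *Gaussian keys.* The embedding and the correlation test come from spread-spectrum watermarking (Cox et al., 1997), where the quadratic cost of collusion is known (Kilian et al., 1998). The closest works are Christ et al. (2024) and Block et al. (2025). Condition (1) is a relaxed form of the former's Gaussian posterior assumption. The normalized test and its false positive bound are those of the latter. Theorem 4 is a score argument of the kind used for tracing (Dwork et al., 2015; Cai et al., 2023). What is new is the efficiently computable direction $U$ and the guarantee that it works against every $(c,b)$-attack.

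**Tools.** The dissipation identity in Step 2 of Theorem 2 is classical in form (Jarzynski, 1997; Jordan et al., 1998). Balasubramanian et al. (2022) and Liu et al. (2024) also extract guarantees from Markov dynamics that have not mixed. Step 3 uses the information bound on bias of Russo & Zou (2016). The ensemble uses the regret bound of Zinkevich (2003), in the manner of the simulation argument of Trevisan et al. (2009). Lemma 4 is a standard PAC-Bayes bound (Catoni, 2007), and the discretization follows Dalalyan (2017).

## 7. Conclusions

Gaussian weight noise can be verified in polynomial time, from black-box queries, against attacks of arbitrary form. A coalition with bounded outside knowledge that escapes detection is essentially no better off than an honest learner with $N$ examples. For one thief and standard networks, $N$ is optimal up to a factor independent of the dimension. We do not know whether that factor can be made polynomial in $1/\xi$ and $1/\tau$.

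## A. Appendix

### A.1. Proof of Theorems

**Proof of Lemma 2.** If $w\sim\gamma$, the left side of (1) is the mutual information $I(w;S\mid W)$. It is at most $\mathbb E\,\mathrm{KL}(\mathrm{law}(S\mid w)\|Q_W)$ for any kernel $Q$. Let $Q_W$ be the law of $n$ examples labelled by one of the copies. This gives $n\eta$.

In general, Bayes' rule shows that the law of $w$ given $(W,S)$ has density proportional to $\varphi_S$ with respect to $\gamma(\cdot\mid W)$. The latter is Gaussian with covariance $s^2I$, where $s^2=(1+|\mathcal C|/\sigma^2)^{-1}\le\sigma^2$. For such a Gaussian $\mu$, the inequality of Gross (1975) reads
$$\mathrm{KL}(\nu\|\mu)\le\frac{s^2}2\int\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2d\nu .$$
Apply it and average over $(W,S)$. ∎

**Proof of Lemma 3.** For $Z\sim\gamma$ and $y=e^{-s}x+\sqrt{1-e^{-2s}}\,Z$,
$$\nabla P_sf(x)=\frac{\mathbb E[f(y)Z]}{\sqrt{e^{2s}-1}},\qquad\nabla^2P_sf(x)=\frac{\mathbb E[f(y)(ZZ^\top-I)]}{e^{2s}-1}. \tag{8}$$
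Higher derivatives have similar formulas. For $s\ge\tau$ we have $e^{2s}-1\ge2\tau$, which gives the derivative bounds. Finally, $\partial_sP_sf=LP_sf$ gives $Lg=(P_{2\tau}f-P_\tau f)/\tau$. ∎

**Proof of Theorem 2.** Write $V=\nabla g(X_t)$ and $r=e^{-\tau}$.

*Step 1: the gradient is small along the run.* Fix the anchor and the score, and let $m_t=\mathbb Eg(X_t)$. Itô's formula gives
$$\dot m_t=\mathbb ELg(X_t)+\kappa_t\mathbb E|V|^2 .$$
Since $|m_t|\le1$, integration by parts gives $\int_0^Te^{-t}\dot m_t\,dt\le2$. By Lemma 3,
$$\int_0^Te^{-t}\kappa_t\,\mathbb E|V|^2dt\le2+\frac2\tau\le\frac4\tau. \tag{9}$$
By Cauchy–Schwarz, $\mathbb E|G|^2\le\int_0^Te^{-t}\mathbb E|V|^2dt\le4/(\tau\kappa_0)\le a^2$.

*Step 2: dissipation.* Condition on $(u,\omega)$. Let $\nu_t$ be the density of $X_t$. Let $\gamma_t$ be the density of $P_{\tau+t}(u,\cdot)$, which is the law at time $t$ of the process $\bar X$ obtained by deleting the gradient term from (4). With $\rho=re^{-t}$, put
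$$s_t=\nabla\log\frac{\nu_t}{\gamma_t},\qquad s_t^0(x)=\nabla\log\frac{\gamma_t}{\gamma}(x)=\frac{\rho(u-\rho x)}{1-\rho^2}.$$

We first check regularity. By the formulas of Girsanov and Itô, $\nu_t(x)/\gamma_t(x)$ is the conditional expectation, given $\bar X_t=x$, of
$$\exp\Big(\tfrac12\kappa_tg(\bar X_t)-\tfrac12\kappa_0g(\bar X_0)-\int_0^t\big(\tfrac12\dot\kappa_{t'}g+\tfrac12\kappa_{t'}Lg+\tfrac14\kappa_{t'}^2|\nabla g|^2\big)(\bar X_{t'})\,dt'\Big).$$
The conditioned path is a fixed Gaussian process plus a bounded multiple of $x$. By Lemma 3, $\nu_t/\gamma_t$ is therefore bounded above and away from zero, with bounded spatial derivatives, uniformly in $(u,\omega)$ and $t\le T$. This justifies the differentiations and integrations by parts below.

The Fokker–Planck equations are
$$\partial_t\nu_t=\operatorname{div}\big(\nu_t(s_t+s_t^0-\kappa_t\nabla g)\big),\qquad\partial_t\gamma_t=\operatorname{div}(\gamma_ts_t^0).$$
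Now average over $(u,\omega)$, and set
$$m_t=\mathbb Eg(X_t),\qquad H_t=K+\mathbb E\,\mathrm{KL}(\nu_t\|\gamma_t).$$
Then $H_0=K$. With all fields evaluated at $X_t$, the two equations give
$$\dot m_t=\mathbb E\langle V,\kappa_tV-s_t-s_t^0\rangle,\qquad\dot H_t=\mathbb E\langle s_t,\kappa_tV-s_t\rangle .$$
Since $\dot\kappa_t=\Gamma e^{-t}\kappa_t$, it follows that
$$\frac d{dt}\Big(m_t-\frac{H_t}{\kappa_t}\Big)=\frac{\mathbb E|\kappa_tV-s_t|^2}{\kappa_t}+\Gamma e^{-t}\frac{H_t}{\kappa_t}-\mathbb E\langle V,s_t^0\rangle. \tag{10}$$

*Step 3: the run remembers little about its anchor.* Define
$$\chi=\frac{u-\rho X_t}{1-\rho^2}-r\zeta ,$$
so that
$$s_t^0(X_t)=r^2e^{-t}\zeta+re^{-t}\chi. \tag{11}$$
Consider the reference law $Q_t$ under which $u\sim P_\tau(w,\cdot)$, $X_t\sim P_{\tau+t}(u,\cdot)$, and $\omega\sim\mu$ is independent of both. By the chain rule,
$$H_t=\mathrm{KL}\big(\mathrm{law}(u,\omega,X_t)\,\|\,Q_t\big).$$

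Expanding $\zeta$ gives
$$\chi=\frac{u-rw}{1-r^2}-\frac{\rho(X_t-\rho u)}{1-\rho^2}.$$
Under $Q_t$ this is a centred Gaussian vector. Its covariance with $X_t$ is $\rho I-\rho I=0$, so it is independent of $(X_t,\omega)$. Its variance in each coordinate is
$$\frac1{1-r^2}+\frac{\rho^2}{1-\rho^2}\le\coth\tau\le\frac2\tau .$$
The vector $V$ is a function of $(X_t,\omega)$. Hence, for every $\theta>0$,
$$\mathbb E_{Q_t}\exp\big(\theta\langle V,\chi\rangle-\theta^2|V|^2/\tau\big)\le1 .$$
Lemma 1 with $\theta=\kappa_t/\Gamma$ gives, under the true law,
$$\mathbb E\langle V,\chi\rangle\le\frac{\Gamma H_t}{\kappa_t}+\frac{\kappa_t\mathbb E|V|^2}{\Gamma\tau}. \tag{12}$$

Insert (11) and (12) into (10), using $r\le1$ and the nonnegativity of the right side of (12). The term produced by the growth of $\kappa_t$ cancels the first term of (12). Thus
$$\frac d{dt}\Big(m_t-\frac{H_t}{\kappa_t}\Big)\ge-r^2e^{-t}\,\mathbb E\langle V,\zeta\rangle-\frac{e^{-t}\kappa_t\mathbb E|V|^2}{\Gamma\tau}.$$
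Integrate, and use (9) and $4/(\Gamma\tau^2)=\epsilon$:
$$\mathbb E\langle G,\zeta\rangle\ge m_0-m_T+\frac{H_T}{\kappa_T}-\frac K{\kappa_0}-\epsilon. \tag{13}$$

*Step 4: the endpoint.* At time $T$ we have $\rho\le e^{-T}\le1/2$, and
$$\log\frac{\gamma_T}{\gamma}(x)=-\frac d2\log(1-\rho^2)+\frac{2\rho\langle x,u\rangle-\rho^2(|x|^2+|u|^2)}{2(1-\rho^2)}\le\rho\,(d+|x|^2+|u|^2).$$
We have $\mathbb E|u|^2\le|w|^2+d$. The gradient term in (4) displaces the process by at most $\kappa_*\tau^{-1/2}$, so
$$\mathbb E|X_t|^2\le2(|w|^2+d)+2\kappa_*^2/\tau. \tag{14}$$
The kernel $\mathcal M$ preserves $\gamma$. Data processing and the choice of $T$ therefore give
$$K'\le H_T+e^{-T}\big(4d+3|w|^2+2\kappa_*^2/\tau\big)\le H_T+1 .$$
Finally, $m_T=\mathbb Ef_\omega(v)$ and $1/\kappa_T\le\epsilon$. So (13) implies (5). ∎

**Proof of Theorem 3.** Fix $w,h,\mathbf x$. The first part of Theorem 2 and convexity give
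$$\mathbb E[\,|\bar G|^2\mid u\,]\le a^2\quad\text{for every }u. \tag{15}$$
In particular, $|U^*|\le a$.

Apply (5) to run $j$, with $\omega=(v_1,\dots,v_{j-1})$ and $\mu=\gamma^{\otimes(j-1)}$. The term $K'/\kappa_T$ of one run equals the term $K/\kappa_0$ of the next, so these terms telescope. The first $K$ is zero. By convexity, the last $K'$ is at least $\mathrm{KL}(\mathrm{law}(\mathbf v)\|\gamma^{\otimes R})$. The last level is at most $\kappa_*/R$. Averaging over $j$ gives
$$J\ge\frac1R\sum_j\mathbb E\,\mathcal Mf_j(X_0^{(j)})-\frac1R\sum_j\mathbb Ef_j(v_j)+\frac{\mathrm{KL}(\mathrm{law}(\mathbf v)\|\gamma^{\otimes R})}{\kappa_*}-2\epsilon. \tag{16}$$

For the first sum, draw $\tilde w\sim\mathcal M(X_0^{(j)},\cdot)$. Its marginal law is $P_{2\tau}\mathcal M(w,\cdot)$. Since $\|h(x)-q_j(x)\|_\infty\le1$, we have $\mathbb E|f_j(\tilde w)-f_j(w)|\le\hat\Delta(w)$. So the first average in (16) is at least
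$$\widehat{\mathrm{acc}}(h,w)-\mathbb E\,\widehat{\mathrm{acc}}(\bar q_{\mathbf v},w)-\hat\Delta(w).$$

For the second sum, projection is a contraction. At each input,
$$|q_{j+1}-h|^2\le|q_j-h|^2-2\epsilon\langle h-q_j,p_{v_j}\rangle+\epsilon^2,\qquad|q_1-h|^2\le1 .$$
Summing over $j$ and averaging over the triggers gives
$$\frac1R\sum_jf_j(v_j)\le\frac1{2\epsilon R}+\frac\epsilon2\le\epsilon .$$

Lastly, Lemma 1 gives
$$\mathbb E\,\widehat{\mathrm{acc}}(\bar q_{\mathbf v},w)-\kappa_*^{-1}\mathrm{KL}(\mathrm{law}(\mathbf v)\|\gamma^{\otimes R})\le\hat\Psi(w).$$
Substituting these three bounds into (16) proves the claim. ∎

**Proof of Theorem 4.** Put $\Sigma=\sigma^{-1}\sum_{i\in\mathcal C}Z_i$, which is a function of $(W,w)$. Let $\tilde V=\mathbb E[\bar G\mid u,h,\mathbf x]$. The runs use $w$ only through $u$, so $\tilde V$ is a fixed function of $(u,h,\mathbf x)$. By (15), $|\tilde V|\le a$. Also,
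$$J-\langle U^*,\Sigma\rangle=\mathbb E_{u\sim P_\tau(w,\cdot)}\langle\tilde V,\zeta-\Sigma\rangle. \tag{17}$$

Let $\mathbb P$ be the true law of $(W,S,h,\mathbf x,w)$. Let $\mathbb Q$ keep the law of $(W,S,h,\mathbf x)$ and redraw $w$ from $\gamma(\cdot\mid W)$. Under $\mathbb P$, the pair $(h,\mathbf x)$ is independent of $w$ given $(W,S)$. So (1) gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le b$.

Consider for a moment the model with $w\sim\gamma$. There, $\zeta$ and $\Sigma$ are both uncorrelated with $u$. Each has covariance $I$ with $w+\sigma Z_i$, for every $i\in\mathcal C$. So $\zeta-\Sigma$ is independent of $(W,u)$. Its law is $\mathcal N(0,s^2I)$, with
$$s^2=\frac1{1-e^{-2\tau}}+\frac{|\mathcal C|}{\sigma^2}\le\frac{3c}{\sigma^2\tau}.$$
Under $\mathbb Q$, the conditional law of $(w,u)$ given $(W,S,h,\mathbf x)$ is its law given $W$ in that model. Hence, under $\mathbb Q$, the vector $\zeta-\Sigma$ is $\mathcal N(0,s^2I)$ and independent of $\tilde V$. By (17) and Jensen's inequality,
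$$\mathbb E_{\mathbb Q}\exp\big(\theta(J-\langle U^*,\Sigma\rangle)\big)\le\exp(\theta^2a^2s^2/2).$$
The event $E=\{J-\langle U^*,\Sigma\rangle\ge\epsilon\}$ therefore has $\mathbb Q(E)\le e^{-\lambda}$, where by (2) and (3)
$$\lambda=\frac{\epsilon^2}{2a^2s^2}\ge40\Big(\log\frac2\beta+\frac b\beta\Big).$$
Lemma 1 with $F=\frac\lambda2\mathbf 1_E$ gives $\frac\lambda2\mathbb P(E)\le b+e^{-\lambda/2}$. Thus $\mathbb P(E)\le\beta/20+(\beta/2)^{20}\le\beta/8$. ∎

**Proof of Lemma 4.** Let $A(\mathbf v)=\mathrm{acc}(\bar q_{\mathbf v},w)$. Let $\tilde A(\mathbf v)$ be the training accuracy, an average of $N$ independent $[0,1]$ variables with mean $A(\mathbf v)$. Let $\nu$ be the learner's distribution, and put $D=\mathrm{KL}(\nu\|\gamma^{\otimes R})$.

By the equality case of Lemma 1 and convexity of the log-partition function,
$$\mathbb E\Big[\int\tilde A\,d\nu-\frac D{\kappa_*}\Big]=\frac1{\kappa_*}\mathbb E\log\int e^{\kappa_*\tilde A}d\gamma^{\otimes R}\ge\Psi(w).$$
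By Lemma 1, Jensen's inequality and Hoeffding's lemma,
$$\mathbb E\Big[\int(\tilde A-A)\,d\nu-\frac D{\kappa_*}\Big]\le\frac{\kappa_*}{8N}\le\frac\epsilon8 .$$
Subtract the second inequality from the first. ∎

**Proof of Theorem 5.** Let $\mathsf p$ denote a polynomial of absolute degree in the parameters of the theorem, which may change from line to line. Note that $R,\Gamma,\kappa_*$ and $1/\tau$ are all at most $N$.

Average $m_1=\lceil100a^2/(\beta\delta^2)\rceil$ independent copies of $\bar G$, each with its own anchor. By (15) and Markov's inequality, the average is within $\delta/2$ of $U^*$ except with probability $\beta/25$. It remains to simulate the $m_1R$ runs.

Divide $[0,T]$ into $m_2$ equal intervals with left endpoints $t_l$. At time $t_l$, estimate $\nabla g(\hat X_{t_l})$ by averaging $m_2$ samples from the first formula in (8), with $s$ uniform on $[\tau,2\tau]$. Each sample takes $N$ forward passes. Project the average onto the ball of radius $\tau^{-1/2}$, and call the result $\hat V_l$. Its mean squared error is at most $d/(\tau m_2)$. On the next interval, solve
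$$d\hat X_t=(-\hat X_t+\kappa_{t_l}\hat V_l)\,dt+\sqrt2\,dB_t .$$
This is one Gaussian draw per grid point. Let $\hat G$ be the integral defining $G$, with $\hat V_l$ in place of the gradient.

The bound (14) also holds for $\hat X$. So $\mathbb E|\hat X_t-\hat X_{t_l}|^2\le\mathsf p/m_2$ on the $l$-th interval. Lemma 3 and $\dot\kappa_t\le\Gamma\kappa_*$ then give
$$\mathbb E\int_0^T|\kappa_{t_l}\hat V_l-\kappa_t\nabla g(\hat X_t)|^2dt\le\frac{\mathsf p}{m_2},\qquad\mathbb E|\hat G-G(\hat X)|^2\le\frac{\mathsf p}{m_2}, \tag{18}$$
where $G(\hat X)$ is the exact integral along the simulated path. These bounds hold uniformly over the scores.

Condition on the randomness used by the gradient estimators. The difference between the simulated and exact drifts is bounded, so Girsanov's theorem applies. Together with the chain rule over runs, it bounds the KL divergence of all simulated paths and endpoints from the exact ones by $m_1R\,\mathsf p/m_2$.

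Choose $m_2$ polynomially large. By Pinsker's inequality, the average of the $G(\hat X)$ is then within $\delta/2$ of $U^*$ except with probability $2\beta/25$. By (18), it is within $\delta/2$ of the average $U$ of the $\hat G$ except with probability $\beta/25$. The total is less than $\beta/8$. ∎

**Proof of Theorem 6.** The bound on $N$ follows from (3). The running time follows from Theorem 5, because $1/\delta$ is polynomial in $d,N,1/\beta$.

If $Z_i$ is independent of $(w,h)$, it is independent of $U$. Buyer $i$ is then accused with probability at most $e^{-z^2/2}=\alpha$. This proves the first guarantee.

For the second, each of the following seven events fails with probability at most $\beta/8$.

1. $|w|^2\le16d/\beta$, by Markov's inequality.
2. $\sum_{i\in\mathcal C}|Z_i|^2\le8cd/\beta$, by Markov's inequality.
3. $\widehat{\mathrm{acc}}(h,w)\ge\mathrm{acc}(h,w)-\epsilon$, by Hoeffding's inequality, since $\mathbf x$ is independent of $(w,h)$.
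4. $\hat\Delta(w)\le\Delta(w)+\epsilon$, for the same reason.
5. $\hat\Psi(w)\le\Psi(w)+9\epsilon/8$. Indeed, Hoeffding's lemma gives $\mathbb E_{\mathbf x}e^{\kappa_*\hat\Psi}\le e^{\kappa_*(\Psi+\epsilon/8)}$, so this fails with probability at most $e^{-\kappa_*\epsilon}$.
6. The conclusion of Theorem 4.
7. Either event 1 fails or $|U-U^*|\le\delta$, by Theorem 5.

For events 3–5 we used $N\epsilon^2\ge\kappa_*\epsilon\ge1000\log(2/\beta)$.

Suppose that all seven events hold and that (7) fails. Theorem 3 and Lemma 4 give
$$J\ge\mathrm{acc}(h,w)-A_N(w)-\Delta(w)-\tfrac{25}4\epsilon>3\epsilon .$$
By event 6, some $i\in\mathcal C$ has $\langle U^*,Z_i\rangle\ge2\epsilon\sigma/c$. By (2) and (3), $z|U^*|\le za\le\epsilon\sigma/c$. Therefore
$$\langle U,Z_i\rangle-z|U|\ \ge\ \frac{\epsilon\sigma}c-\delta\,(|Z_i|+z)\ \ge\ \frac{\epsilon\sigma}{2c}>0,$$
and buyer $i$ is accused. ∎

**Proof of Corollary 1.** Let $w'\sim P_t(w,\cdot)$. Expanding the logits in Hermite polynomials and using $1-e^{-jt}\le jt$ gives
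$$\mathbb E|\ell_w(x)-\ell_{w'}(x)|^2\le2t\Theta .$$
Two softmax distributions with logits $\ell,\ell'$ have KL divergence at most $|\ell-\ell'|^2/4$ and $l_1$ distance at most $|\ell-\ell'|$.

A marked copy corresponds to $2t=\log(1+\sigma^2)\le\sigma^2$, so $\eta\le\Theta\sigma^2/4$. The definition of $\Delta$ uses times $t\le4\tau$, so $\mathbb E\Delta(w)^2\le8\tau\Theta$. Take $\tau=\min\{1,\xi^2\beta/(8\Theta)\}$. Then $\Delta(w)\le\xi$ except with probability $\beta$. Apply Theorem 6 with $b=n\Theta\sigma^2/4$, which Lemma 2 permits. The last claim follows from $\sigma^{-2}\le\Theta/(4\eta)$. ∎

**Proof of Theorem 7.** The thief labels $m$ fresh inputs using $p'$, adds the $n$ true examples, and runs the learner. Compare this with running the learner on $n+m$ true examples. By the chain rule, data processing and Pinsker's inequality, the two laws of $(w,\text{key},h)$ are within total variation distance $\sqrt{m\eta/2}$. With true examples, $h$ is independent of the key given $w$, so it is accused with probability at most $\alpha$. ∎

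**Proof of Corollary 2.** The proofs of Theorems 4 and 5 apply to a single run without change. The quantity $\kappa^{-1}\log\int e^{\kappa f_h}d\gamma$ is nondecreasing in $\kappa$, and $\kappa_T\le\kappa$. So if the stated inequality fails and event 1 holds, then (6) gives $J\ge\xi-2\epsilon>3\epsilon$. Conclude as in Theorem 6, using events 1, 2, 6 and 7. ∎

### A.2. Limitations

The factor $\exp(O(\xi^{-3}\tau^{-2}))$ is far too large to give a numerical certificate at present model sizes, so Theorem 6 is an asymptotic result. The false positive bound holds for any choice of the annealing parameters.

The honest learner is bounded in data and not in computation. The certificate therefore protects tasks that need many examples, and says nothing about tasks that are hard only computationally.

The clean network is assumed to define the labels. Condition (1) is an assumption about the law of the weights and the thieves' knowledge. We have not shown that it holds with small $b$ for networks trained by stochastic gradient descent.

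Verification needs the secret keys and the clean weights. The suspect is fixed before the triggers are drawn, and the thieves cannot query the verifier.
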